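# LIMITS OF IMPUTATION FOR TAIL PROBABILITIES AND QUANTILES WITH MISSING DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A response is missing at random given a covariate in $[0,1]^d$. The covariate density is bounded, and both it and the response probability are bounded away from zero. The conditional distribution function is $\alpha$-Hölder in the covariate, and the response probability is $\beta$-Hölder. We prove a minimax lower bound for the distribution function and the quantile at every level between $1/N$ and $1/2$. One estimator attains it at all levels at once, provided that the respondents' covariate density has some smoothness: order $d/5$ always suffices, and none is needed if $\alpha+2\beta>d$. Under this proviso, the complete-data rate holds at all levels if and only if $\alpha+2\beta\ge d$. The known condition at a fixed level is $\alpha+\beta\ge d/2$. We also prove that, when $\alpha+2\beta<d$, no weighted empirical distribution whose weights ignore the responses is rate optimal at all levels. This covers kernel imputation.

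*Key words and phrases:* Incomplete data, intermediate quantile, kernel imputation, minimax lower bound, missing at random, weighted Kolmogorov distance.

## 1. Introduction

Suppose that we observe independent copies

$$(X_i,\delta_iY_i,\delta_i),\qquad i=1,\dots,N,\tag{1.1}$$

of $(X,\delta Y,\delta)$, where $\delta$ indicates whether $Y$ was recorded. Assuming that $Y$ is missing at random, Cheng and Chu (1996) estimated its distribution function $G$ by imputing a kernel estimate of $G(y|X_i)=P(Y\le y|X_i)$ for each nonrespondent. They obtained a uniform rate and the asymptotic normality of fixed quantiles, under a bound on the $x$-derivatives of $G(y|x)$ that is uniform in $y$. Their estimator has the form

$$G_w(y)=\sum_{j=1}^N\delta_jw_jI(Y_j\le y),\tag{1.2}$$

where the real weights $w_j$ depend only on $\mathcal D=(X_i,\delta_i)_{i\le N}$. We call (1.2) a *weighting estimator*. Pairwise deletion, matching and inverse probability weighting are other examples.

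For fixed $y$, estimating $G(y)$ amounts to estimating a mean. Let $\alpha$ and $\beta$ be the smoothness of $G(y|\cdot)$ and of the response probability, and put $s=\alpha+\beta$. Robins et al. (2009) proved the lower bound $N^{-2s/(2s+d)}$ for $s<d/2$. Robins et al. (2008, 2017) attained $N^{-1/2}+N^{-2s/(2s+d)}$ for smooth enough designs. Liu, Mukherjee, Newey and Robins (2017) dispensed with design smoothness when $s>d/2$.

Less is known when the level $q=G(y)$ tends to zero. Zhang (2018) proved asymptotic normality of Firpo's (2007) weighted quantile when $q\to0$ and $Nq\to\infty$. Deuber, Li, Engelke and Maathuis (2024) used this for extrapolation. Their smoothness conditions are sufficient ones, and we know of no earlier result that determines the smoothness required at such levels.

With complete data, one set of weights gives an error of order $(q/N)^{1/2}$ at every level $q\ge1/N$. This paper determines how much of that property survives under (1.1). Section 2 gives a lower bound for all estimators at each level. It exceeds the complete-data rate on a band of levels exactly when $\alpha+2\beta<d$. Section 3 attains the bound under a condition on the design. It also proves asymptotic normality at all intermediate levels when $\alpha+2\beta>d$ and $\beta>0$. Section 4 gives a stronger lower bound for weighting estimators, and Section 5 works out two examples. The smoothness exponents are taken as known. We treat the lower tail; the upper tail follows on replacing $Y$ by $-Y$.

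## 2. Lower Bounds for the Distribution Function and Quantiles

Let $X$ have density $f$ on $[0,1]^d$, and assume

$$P(\delta=1|X,Y)=p(X).\tag{2.1}$$

Put $g=fp$ and fix $L\ge2$. For $t>0$, let $\mathcal H(t)$ consist of the functions whose derivatives of orders $0,\dots,\lceil t\rceil-1$ are bounded by $L$, those of the highest order being Hölder with exponent $t+1-\lceil t\rceil$ and constant $L$. Let $\mathcal H(0)$ consist of the measurable functions bounded by $L$. For $\alpha>0$ and $\beta,\gamma\ge0$, the model $\mathcal P$ is the set of laws satisfying (2.1) and the following conditions:

(1) $1/L\le g\le f\le L$ and $g\in\mathcal H(\gamma)$;

(2) $p\in\mathcal H(\beta)$;

(3) $G$ is continuous, and $G(y|\cdot)\in\mathcal H(\alpha)$ for every $y$.

Positive constants $c,C$ depend only on $d,\alpha,\beta,\gamma,L$, and $N$ is assumed to exceed such a constant. For $0<q\le1$, let $y_q=\sup\{y:G(y)\le q\}$ and

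$$D_q(\widehat G)=\sup_{y\le y_q}|\widehat G(y)-G(y)|,\qquad R_q(\widehat G)=\sup_{\mathcal P}E\,D_q(\widehat G).$$

Thus $R_1$ is the maximal Kolmogorov risk.

To describe the rate, define

$$B(q,h)=h^\beta\min(q,h^\alpha),\qquad V(q,h)=N^{-1}q^{1/2}h^{-d/2}.$$

For $q\in[1/N,1]$, the equation $B(q,h)=V(q,h)$ has a unique root $h_q\le1$. With $\omega=s/(2s+d)$, the common value is

$$\rho(q)=\min\big\{(q/N^2)^{\omega},\ q(N^2q)^{-\beta/(2\beta+d)}\big\}.$$

Our rate is

$$r(q)=(q/N)^{1/2}+\rho(q).\tag{2.2}$$

All powers of $q$ in (2.2) lie in $[\omega,1]$. Hence

$$t^\omega r(q)\le r(tq)\le t\,r(q),\qquad t\ge1,\tag{2.3}$$

and the same holds for $\rho$.

**Theorem 2.1.** *For every $q\in[1/N,1/2]$,*

$$\inf_{\widehat G}R_q(\widehat G)\ge c\,r(q),\qquad \inf_{\widehat\xi}\sup_{\mathcal P}E|G(\widehat\xi)-q|\ge c\,r(q),$$

*where the infima run over all estimators. The bounds remain valid if $g\equiv1/2$ is known.*

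By monotonicity, the first bound extends to $q\le1$. The proof compares two mixtures, following the method of Robins et al. (2009), with the perturbation confined to a tail of probability $2q$.

Fix a smooth $\psi$ supported in $(0,1)^d$, with $|\psi|\le1$, $\int\psi=0$ and $\psi_2=\int\psi^2>0$. For $1/h$ an integer, divide $[0,1]^d$ into cubes of side $h$ with lower corners $x_k$. For signs $\lambda=(\lambda_k)$, put

$$\psi_\lambda(x)=\sum_k\lambda_k\psi\{(x-x_k)/h\},\qquad \Lambda(y)=\sin^2\{\pi y/(2q)\}\,I(0\le y\le2q).$$

Then $|\Lambda'|\le\pi/(2q)$ and $\int\Lambda'^2=\pi^2/(4q)$. Let $u=c_0\min(q,h^\alpha)$ and $v=c_0h^\beta$. For $\theta=\pm1$, define a law by

$$g=\tfrac12,\qquad f=1+\tfrac12v\psi_\lambda,\qquad G(y|x)=y+\theta u\psi_\lambda(x)\Lambda(y),\quad 0\le y\le1.\tag{2.4}$$

Here $p=1/(2+v\psi_\lambda)$, and $h^t\psi_\lambda$ has bounded $t$-Hölder norm for each fixed $t$. So these laws belong to $\mathcal P$ for a small constant $c_0\le1/\pi$. Their conditional densities lie in $[1/2,3/2]$. The marginal distribution does not depend on $\lambda$:

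$$G_\theta(y)=y+\theta\Delta\Lambda(y),\qquad \Delta=uv\psi_2/2=c_0^2\psi_2B(q,h)/2\le q.\tag{2.5}$$

Let $Q_\theta$ be the law of (1.1) when the $\lambda_k$ are independent fair signs. Write $H^2(M,M')=\int(\sqrt M-\sqrt{M'})^2$.

**Lemma 2.1.** $H^2(Q_+,Q_-)\le(\pi^2/2)\,c_0^4\,\{B(q,h)/V(q,h)\}^2$.

**Proof.** Call $\delta$, together with the cube containing $X$, the *label* of an observation. Labels are uniformly distributed whatever $\theta$ and $\lambda$ may be. Given all labels, the data in different cubes are independent under $Q_\theta$.

Consider a cube with $n_0$ nonrespondents and $n_1$ respondents, rescaled to $[0,1]^d$. Set

$$A_\pm=\prod_{\delta_i=0}\{1\pm v\psi(X_i)\},\qquad F_\pm=\prod_{\delta_j=1}\{1\pm u\psi(X_j)\Lambda'(Y_j)\}.$$

For $x,x'>0$ we have $(\sqrt x-\sqrt{x'})^2\le(x-x')^2/(x+x')\le2(\sqrt x-\sqrt{x'})^2$. Together with subadditivity of $H^2$ over products, this gives

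$$H^2(A_+,A_-)\le2n_0v^2,\qquad H^2(F_+,F_-)\le\pi^2n_1u^2/(2q).\tag{2.6}$$

The two mixture densities in the cube are $M_\pm=(A_+F_\pm+A_-F_\mp)/2$. Their sum and difference factor:

$$M_+\pm M_-=(A_+\pm A_-)(F_+\pm F_-)/2.$$

Consequently

$$H^2(M_+,M_-)\le2H^2(A_+,A_-)H^2(F_+,F_-)\le2\pi^2n_0n_1u^2v^2/q.$$

Sum over the cubes and average over the labels, using $\sum_kE(n_{0k}n_{1k})\le N^2h^d/4$. ∎

**Proof of Theorem 2.1.** By (2.5), $G_\pm(q/2)\le q$ and $G_+(q/2)-G_-(q/2)=\Delta$. Also, for every real $t$,

$$|G_+(t)-q|+|G_-(t)-q|\ge\Delta.$$

Indeed, $\Lambda(t)\ge1/2$ if $|t-q|\le q/2$, and otherwise the average of $G_\pm(t)$ is at least $q/2$ away from $q$. Thus, in both problems, the losses under $\theta=\pm1$ sum to at least $\Delta$. If the two laws of the data satisfy $H^2\le1/4$, their total variation distance is at most $1/2$. The maximal risk is then at least $\Delta/4$.

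Take $h=1/\lceil1/h_q\rceil\in[h_q/2,h_q]$. Lemma 2.1 gives $H^2\le1/4$, and $\Delta\ge c\rho(q)$.

For the other term of (2.2), take $f=1$, $p=1/2$ and $G(y|x)=y+\theta\Delta\Lambda(y)$ with $\Delta=(q/N)^{1/2}/5\le q/5$. For $N$ observations, $H^2\le2N\Delta^2\int\Lambda'^2=\pi^2/50<1/4$. ∎

**Remark 2.1.** Since $V(q,N^{-1/d})=(q/N)^{1/2}$, we have $\rho(q)>(q/N)^{1/2}$ exactly when $B(q,N^{-1/d})>(q/N)^{1/2}$. This is the band

$$N^{-1+2\beta/d}<q<N^{1-2s/d},\tag{2.7}$$

which is nonempty if and only if $\alpha+2\beta<d$. For later use, put

$$q_0=N^{-\alpha/d},\qquad \kappa=\omega(d-\alpha-2\beta)/d.$$

If $\alpha+2\beta\le d$, the same comparison gives $h_{q_0}\le N^{-1/d}$. Therefore

$$(q_0/N)^{1/2}\le\rho(q_0)=(q_0/N^2)^\omega=N^{-s/d-\kappa}.\tag{2.8}$$

## 3. Attainment of the Bound and Asymptotic Normality

The upper bound needs one further condition:

(4) $\gamma/(2\gamma+d)>\kappa$.

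If $\alpha+2\beta>d$, then $\kappa<0$ and Condition (4) holds with $\gamma=0$. In general it holds whenever $\gamma\ge\min(s,d/5)$. To see this, note that $\kappa<\omega$, and that $\kappa\le t(1-t)/(2t+1)<1/7$ for $t=s/d$.

**Theorem 3.1.** *Assume Condition (4). There is an estimator $\widehat G$, which is a distribution function, such that for every $q\in[1/N,1]$,*

$$R_q(\widehat G)\le C\,r(q),\qquad \sup_{\mathcal P}E|G\{\widehat G^{-1}(q)\}-q|\le C\,r(q),$$

*where $\widehat G^{-1}(q)=\inf\{y:\widehat G(y)\ge q\}$.*

The construction uses the higher order corrections of Robins et al. (2008), the empirical Gram matrices of Liu et al. (2017), and multiple sample splitting as in Newey and Robins (2018). What we need in addition are error bounds that scale with $q$ uniformly in $y$, and a bandwidth that varies with the level.

For dyadic $h$, let $\mathcal S_h$ be the space of functions that are polynomials of degree at most $\lceil\max(\alpha,\beta,\gamma)\rceil$ on each cube of side $h$. Let $\Gamma_h(x,x')=h^{-d}$ if $x,x'$ share a cube, and $0$ otherwise. On a cube, let $z$ be a Lebesgue-orthonormal vector of basis polynomials, so that $|z|^2\le Ch^{-d}$. For a function $\phi$ with $1/L\le\phi\le L$, put

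$$K_h^\phi(x,x')=z(x)^T\Big(\int zz^T\phi\Big)^{-1}z(x')$$

within cubes, and $0$ across cubes. Then

$$|K_h^\phi|\le C\Gamma_h,\qquad |K_h^\phi-K_h^g|\le C\|\phi-g\|_\infty\Gamma_h.\tag{3.1}$$

The kernel $K_h^g$ represents the $L_2(g)$ projection $\Pi_h$ onto $\mathcal S_h$. By (3.1), $\Pi_h$ is bounded on $L_1$ and $L_\infty$. Write $a=1/p$, $m=G(y|\cdot)$ and $Z=I(Y\le y)$. For $y\le y_q$ we have $\|m\|_1\le Lq$, so Taylor's theorem yields

$$\|a-\Pi_ha\|_\infty\le Ch^\beta,\qquad \|m-\Pi_hm\|_1\le C\min(q,h^\alpha).\tag{3.2}$$

Choose $\tau\in(0,1)$ so small that

$$(1-\tau)(\alpha+2\beta)>d\ \text{ if }\alpha+2\beta>d,\qquad \kappa+\tau s/d<\gamma/(2\gamma+d)\ \text{ otherwise}.\tag{3.3}$$

Let $b$ be the largest dyadic number not exceeding $N^{-(1-\tau)/d}$, and let $J=\lceil3/\tau\rceil$. Form $2J+4$ disjoint groups of size $n=\lfloor N/(2J+4)\rfloor$, indexed by $0,1,\dots,2J+2$ and $*$. Let $P_l$ denote the average over group $l$, $P$ the expectation over a new observation, and $E_0$ the expectation given group 0.

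Group 0 supplies two pilot estimates. The first is a function $\widehat g$ with values in $[1/L,L]$ such that

$$E\|\widehat g-g\|_\infty\le C\epsilon_N,\qquad \epsilon_N=(\log N/N)^{\gamma/(2\gamma+d)}.$$

For $\gamma=0$, take $\widehat g=1$. Otherwise truncate $P_0[\delta K_{h'}^1(\cdot,X)]$, where $h'\asymp(\log N/N)^{1/(2\gamma+d)}$. The bound then follows from Taylor's theorem and Bernstein's inequality.

The second is a kernel $K_0$. In $K_b^g$, replace each Gram matrix by $P_0(\delta zz^T)$ if the eigenvalues of the latter are at least $1/(2L)$, and by the identity otherwise. Let $\eta$ be the least number with $|K_0-K_b^g|\le\eta\Gamma_b$. Always $\eta\le C$. The entries of $\delta zz^T$ have size and variance at most $Cb^{-d}$. Bernstein's inequality therefore gives $\eta\le CN^{-\tau/3}$ outside an event of probability $CN\exp(-cN^{\tau/3})$. Hence

$$E\eta^J\le C/N.\tag{3.4}$$

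Starting from $a_0=m_0=0$, define for $l=1,\dots,J$

$$\begin{aligned}a_l(x)&=a_{l-1}(x)+P_l[K_0(x,X)\{1-\delta a_{l-1}(X)\}],\\ m_l(x)&=m_{l-1}(x)+P_{J+l}[K_0(x,X)\delta\{Z-m_{l-1}(X)\}].\end{aligned}\tag{3.5}$$

For dyadic $h\le b$, put

$$\begin{aligned}T_h(y)={}&P_{2J+1}[m_J(X)+\delta a_J(X)\{Z-m_J(X)\}]\\&+P_{2J+1}P_{2J+2}[\{1-\delta a_J(X)\}K_h^{\widehat g}(X,X')\delta'\{Z'-m_J(X')\}],\end{aligned}\tag{3.6}$$

where the primed variables come from group $2J+2$. Each $T_h$ is a weighting estimator. Two lemmas control its error.

**Lemma 3.1.** $E\sup_{y\le y_q}|E_0T_h(y)-G(y)|\le C\{B(q,h)+\epsilon_NB(q,b)+q/N\}$.

**Proof.** Let $\widetilde\Pi$ be the operator with kernel $K_0$ relative to $g(x)\,dx$. It maps into $\mathcal S_b$ and satisfies $\widetilde\Pi=\widetilde\Pi\Pi_b$. Since $f=ag$ and the groups are independent, (3.5) gives

$$\Pi_ba-E_0a_l=(\Pi_b-\widetilde\Pi)(\Pi_ba-E_0a_{l-1}),$$

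and likewise for $m$. The operator $\Pi_b-\widetilde\Pi$ has norm at most $L\eta$ on $L_1$ and $L_\infty$. So $\bar a=E_0a_J$ and $\bar m=E_0m_J$ satisfy

$$\|\bar a-\Pi_ba\|_\infty\le C\eta^J,\qquad \|\bar m-\Pi_bm\|_1\le Cq\eta^J.\tag{3.7}$$

Independence of the groups also gives

$$E_0T_h(y)-G(y)=-\int(a-\bar a)(m-\bar m)g+\iint\{(a-\bar a)g\}(x)\,K_h^{\widehat g}(x,x')\,\{(m-\bar m)g\}(x')\,dx\,dx'.$$

Both $\bar a$ and $\bar m$ lie in $\mathcal S_b\subset\mathcal S_h$. If $K_h^{\widehat g}$ is replaced by $K_h^g$, the right side therefore becomes $-\int(a-\Pi_ha)(m-\Pi_hm)g$. By (3.2), its modulus is at most $CB(q,h)$. By (3.1), (3.2) and (3.7), the replacement costs at most

$$C\|\widehat g-g\|_\infty\|a-\bar a\|_\infty\|m-\bar m\|_1\le C\|\widehat g-g\|_\infty B(q,b)+Cq\eta^J.$$

These bounds do not depend on $y$. Take expectations and use (3.4). ∎

**Lemma 3.2.** $E_0\sup_{y\le y_q}|T_h(y)-E_0T_h(y)|^2\le C\{q/N+V(q,h)^2\}$.

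Lemma 3.2 is proved in the Appendix. The two lemmas give

$$R_q(T_h)\le C\{(q/N)^{1/2}+V(q,h)+B(q,h)+\epsilon_NB(q,b)\}.\tag{3.8}$$

The last term is at most $Cr(q)$. If $\alpha+2\beta>d$, this follows from (3.3), because

$$B(q,b)\le q^{1/2}b^{\beta+\alpha/2}=o\{(q/N)^{1/2}\}\tag{3.9}$$

uniformly in $q$. If $\alpha+2\beta\le d$, then (3.3), (2.8) and (2.3) give

$$\epsilon_NB(q,b)\le CN^{-\kappa}B(q,N^{-1/d})=C\rho(q_0)\min(q/q_0,1)\le C\rho(q).\tag{3.10}$$

**Proof of Theorem 3.1.** Let $N_*(y)$ count the respondents in group $*$ with $Y\le y$. It is binomial, with mean between $cNG(y)$ and $NG(y)$. By Chernoff's bound, there is a constant $C_1\ge1$ with

$$P\{N_*(y_t)\le2Nq\}\le e^{-cNt}\quad\text{for }C_1q\le t<1.\tag{3.11}$$

For integers $k\ge0$ with $t_k=2^k/N\le1$, let $h(k)$ be the largest dyadic number not exceeding $\min(b,h_{t_k})$. Define

$$T(y)=T_{h(k)}(y)\quad\text{on }\mathcal I_k=\{y:2^k\le N_*(y)+1<2^{k+1}\}.$$

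Each term in (3.8), divided by $q$, is nonincreasing in $q$. Since also $Nb^d\ge c$, we obtain

$$R_t(T_{h(k)})\le C(t/t_k)\,r(t_k),\qquad t_k\le t\le1.\tag{3.12}$$

Let $\tilde t_k$ be the larger of $t_k$ and $\sup_{\mathcal I_k}G$. Integrating (3.11) gives $E\tilde t_k\le Ct_k$. Now

$$D_q(T)\le\sum_{t_k\le q}D_{\tilde t_k}(T_{h(k)})+\sum_{t_k>q}I\{2^k\le N_*(y_q)+1\}\,D_{t_k}(T_{h(k)}).$$

Condition on group $*$, which is independent of every $T_h$, and use (3.12) and (2.3). The first sum has expectation at most $C\sum_{t_k\le q}r(t_k)\le Cr(q)$. In the second sum $r(t_k)\le t_kr(q)/q$, so its expectation is at most $Cr(q)E\{N_*(y_q)+1\}/(Nq)\le Cr(q)$.

To obtain a distribution function, set

$$\widehat G(y)=\min\Big[1,\ \max\Big\{N_*(y)/N,\ \sup_{t\le y}T(t)\Big\}\Big]$$

to the left of the largest observed response $Y_{\max}$, and $\widehat G=1$ from there on. On the exponentially unlikely event that nobody responds, use any distribution function. Outside that event,

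$$D_q(\widehat G)\le D_q(T)+N^{-1}\sup_{y\le y_q}|N_*(y)-EN_*(y)|+1-G(Y_{\max}).$$

The second term has mean at most $C(q/N)^{1/2}$, by (A.1) below. The third has mean at most $C/N$, since $p\ge L^{-2}$. This proves the first assertion.

Let $\widehat\xi=\widehat G^{-1}(q)$ and $q'=\min(C_1q,1)$. We have $\widehat G(\widehat\xi)\ge q$, and $\widehat G(y)<q$ for $y<\widehat\xi$. Continuity of $G$ then gives

$$|G(\widehat\xi)-q|\le D_{q'}(\widehat G)+\{G(\widehat\xi)-q'\}_+.$$

The event $G(\widehat\xi)>t$ implies $N_*(y_t)<Nq$. By (3.11), the last term has mean at most $C/N\le Cr(q)$. Since $r(q')\le C_1r(q)$, the second assertion follows. ∎

Above the threshold, a simpler estimator behaves in the tail as if $p$ were known. Let $\widetilde G(y)$ be the average of $P_{J+1}[\delta a_J(X)Z]$ over the $2J+4$ cyclic relabellings of the groups.

**Theorem 3.2.** *Let $\beta>0$, $\alpha+2\beta>d$ and $\gamma\ge0$. Suppose that $q=q_N\to0$ and $Nq\to\infty$, and put $\sigma_q^2=E\{I(Y\le y_q)/p(X)\}$. Along any sequence of laws in $\mathcal P$, both*

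$$N^{1/2}\{\widetilde G(y_q)-q\}/\sigma_q\quad\text{and}\quad N^{1/2}[G\{\widetilde G^{-1}(q)\}-q]/\sigma_q$$

*converge in distribution to the standard normal law.*

**Proof.** By Bernstein's inequality, with probability tending to one,

$$|(P_l-P)(\delta zz^T)|+b^{-d/2}|(P_l-P)z|\le CN^{-\tau/3}$$

for all groups and all cubes of side $b$. On this event, (3.5) gives $\|a_l-\Pi_ba\|_\infty\le CN^{-\tau/3}(1+\|a_{l-1}\|_\infty)$. As $\beta>0$, it follows that $\|a_J-a\|_\infty\to0$ in probability.

At $y=y_q$, write

$$P_{J+1}[\delta(a_J-a)Z]=(P_{J+1}-P)[\delta(a_J-a)Z]+\int(a_J-\bar a)mg+\int(\bar a-a)mg.$$

The first term has conditional variance at most $C\|a_J-a\|_\infty^2q/N$. The second has mean square at most $C\|m\|_\infty q/N$, by (A.3) below. Here $\|m\|_\infty\to0$, because $\mathcal H(\alpha)$ is equicontinuous and $\|m\|_1\to0$. The third is at most $CB(q,b)+Cq\eta^J$ in modulus, by (3.2) and (3.7). In view of (3.4) and (3.9), all three are $o_P\{(q/N)^{1/2}\}$.

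Thus $\widetilde G(y_q)$ is equivalent to the average of $N-O(1)$ independent bounded variables $\delta Z/p(X)$. These have mean $q$ and variance $\sigma_q^2-q^2$, where $q\le\sigma_q^2\le L^2q$. Lindeberg's theorem gives the first limit.

For fixed $t$, put $q'=q+t\sigma_qN^{-1/2}$. Then $q'/q\to1$ and $\sigma_{q'}/\sigma_q\to1$. With probability tending to one, the weights of $\widetilde G$ are nonnegative. In that case $G\{\widetilde G^{-1}(q)\}\le q'$ if and only if $\widetilde G(y_{q'})\ge q$. The first limit, applied at $q'$, gives the second. ∎

## 4. A Lower Bound for Weighting Estimators

The estimator of Theorem 3.1 uses the responses to choose its bandwidth. We now show that some such dependence is necessary. Accuracy at the median forces the weights in (1.2) to be spread out, and weights that are spread out leave a bias in the tail.

**Theorem 4.1.** *Let $q\in[1/N,1/4]$ and $0<h_0\le1$. For every weighting estimator,*

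$$R_1(G_w)\le V(1,h_0)\quad\text{implies}\quad R_q(G_w)\ge c\,B(q,h_0).$$

**Proof.** Use the mixtures $Q_\pm$ of Section 2, with $h=1/\lceil1/(c_1h_0)\rceil$ for a small constant $c_1$. The joint law of $(\lambda,\mathcal D)$ does not depend on $\theta$. Put $\|w\|^2=\sum\delta_jw_j^2$.

Since $2q\le1/2$, the indicators $I(Y_j\le1/2)$ are independent fair coins given $\mathcal D$. Symmetry and Khintchine's inequality give $E\{|G_w(1/2)-1/2|\mid\mathcal D\}\ge\|w\|/4$. Hence

$$E\|w\|\le4V(1,h_0).\tag{4.1}$$

In the notation of Lemma 2.1, $E(\lambda_k|\mathcal D)=(A_+-A_-)/(A_++A_-)$. Given the labels, its mean square is

$$\frac12\int\frac{(A_+-A_-)^2}{A_++A_-}\le H^2(A_+,A_-)\le2n_{0k}v^2.$$

Therefore $e_j=\delta_jE\{\psi_\lambda(X_j)|\mathcal D\}$ satisfies

$$E\sum_je_j^2\le2v^2\sum_kE(n_{0k}n_{1k})\le N^2h^dv^2/2.\tag{4.2}$$

Apply Markov's inequality to (4.1) and (4.2), and then the Cauchy–Schwarz inequality. With probability at least $1/2$,

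$$\Big|u\sum_jw_je_j\Big|\le16\sqrt2\,(h/h_0)^{d/2}uv\le\Delta/2,\tag{4.3}$$

provided that $c_1$ is small enough. On the other hand, (2.4) and (2.5) give

$$E_\theta\{G_w(q/2)-G_\theta(q/2)\mid\mathcal D\}=\frac q2\Big(\sum_j\delta_jw_j-1\Big)+\frac\theta2\Big(u\sum_jw_je_j-\Delta\Big).$$

On the event (4.3), the values for $\theta=\pm1$ differ by at least $\Delta/2$. The two mean absolute errors thus sum to at least $\Delta/4$. We conclude that $R_q(G_w)\ge\Delta/8\ge cB(q,h_0)$. ∎

For comparison, let $T^\circ=T_h$, where $h$ is the largest dyadic number not exceeding $N^{-1/d}$. Under Condition (4), (3.8) to (3.10) give

$$R_q(T^\circ)\le C\{(q/N)^{1/2}+B(q,N^{-1/d})\},\qquad 1/N\le q\le1.\tag{4.4}$$

By Theorems 2.1 and 4.1, no weighting estimator with Kolmogorov risk $O(N^{-1/2})$ can improve on the order of (4.4).

**Corollary 4.1.** *(a) Let $\alpha+2\beta<d$ and $K\ge1$. If a weighting estimator has $R_1(G_w)\le Kr(1)$, then for some $c_K>0$,*

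$$R_{q_0}(G_w)\ge c_K\,N^{\omega\min(\alpha,\,d-\alpha-2\beta)/d}\,r(q_0).$$

*(b) Let $\alpha+2\beta\ge d$ and assume Condition (4). Then $R_q(T^\circ)\le C(q/N)^{1/2}$ for all $q\in[1/N,1]$.*

**Proof.** For (a), apply Theorem 4.1 with $h_0=(2K)^{-2/d}\min(N^{-1/d},N^{-2/(2s+d)})$. It gives $R_{q_0}(G_w)\ge c_K\min(N^{-s/d},N^{-2\omega})$. Compare this with (2.8). For (b), use (4.4) and $\min(q,h^\alpha)\le q^{1/2}h^{\alpha/2}$. ∎

The gap between the two classes of estimators also appears under a single loss. For $0<\nu<1/2$, let

$$\|\widehat G-G\|_{(\nu)}=\sup_y\frac{|\widehat G(y)-G(y)|}{\max\{G(y),1/N\}^\nu}.$$

**Corollary 4.2.** *Assume $s>d/2$, Condition (4) and $0<\nu<1/2$. Some estimator has maximal risk $O(N^{-1/2})$ in this loss if and only if*

$$(3-4\nu)\alpha+2\beta\ge d.$$

*Some weighting estimator has this property if and only if*

$$(2-2\nu)\alpha+2\beta\ge d.$$

**Proof.** The loss is at least $q^{-\nu}D_q$ for each $q\in[1/N,1]$. It is at most $2\sum q^{-\nu}D_q$, the sum being over the dyadic $q$ in that interval. The terms $(q/N)^{1/2}$ contribute $O(N^{-1/2})$ to this sum. If $\alpha+2\beta\ge d$, both displayed conditions hold and Corollary 4.1(b) applies. So let $\alpha+2\beta<d$.

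The two branches of $\rho$ meet at $\bar q=N^{-2\alpha/(\alpha+2\beta+d)}\in(1/N,1)$, where $\rho(\bar q)=\bar q^{\,s/\alpha}$. Below $\bar q$, the quantity $q^{-\nu}\rho(q)$ is proportional to a positive power of $q$. Above $\bar q$, it equals $N^{-2\omega}q^{\omega-\nu}$. Hence

$$\sum q^{-\nu}\rho(q)=O(\bar q^{\,s/\alpha-\nu}+N^{-2\omega}\log N).$$

Since $2\omega>1/2$, Theorems 2.1 and 3.1 show that the root-$N$ rate is attainable exactly when $\bar q^{\,s/\alpha-\nu}=O(N^{-1/2})$. This is the first condition.

For a weighting estimator with the root-$N$ rate, Theorem 4.1 at $q_0$ forces $q_0^{-\nu}N^{-s/d}=O(N^{-1/2})$. This is the second condition. It is sufficient by (4.4), because $\sum q^{-\nu}B(q,N^{-1/d})=O(q_0^{-\nu}N^{-s/d})$. ∎

## 5. Two Examples

With $f$ bounded, the scalar model of Cheng and Chu (1996, Theorem 2.1) corresponds to $d=\alpha=\gamma=1$ and $\beta=0$. It lies exactly on the threshold $\alpha+2\beta=d$, and the complete-data rate is attainable at every level. Their multivariate model (Remark 2.1 there) has $\alpha=\gamma=k-1$ for a kernel order $k\le d$, and $\beta=0$. It satisfies Condition (4) and always lies below the threshold.

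Take their first multivariate case, $d=2$ and $\alpha=\gamma=1$. Then

$$r(q)\asymp\min(q,\ q^{1/4}N^{-1/2}).$$

The minimax Kolmogorov risk is of order $N^{-1/2}$. The relative risk $R_q/q$ can tend to zero exactly when $N^{2/3}q\to\infty$. A weighting estimator with root-$N$ Kolmogorov risk needs $N^{1/2}q\to\infty$. With complete data, $Nq\to\infty$ suffices.

Now give the response probability smoothness $\beta=1/4$. The band (2.7) becomes $N^{-3/4}<q<N^{-1/4}$. Table 1 lists the exponents given by Theorems 2.1, 3.1 and 4.1 and by (4.4). Both the central and the most extreme levels retain the complete-data rate, while the levels inside the band do not.

Table 1. The exponent $e$ of the optimal risk $N^{-e}$ at level $q=N^{-t}$, for $d=2$, $\alpha=\gamma=1$ and $\beta=1/4$.

| $t$ | 0 | 1/4 | 1/2 | 4/7 | 3/4 | 1 |
|---|---|---|---|---|---|---|
| Complete data | 1/2 | 5/8 | 3/4 | 11/14 | 7/8 | 1 |
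| Missing data, all estimators | 1/2 | 5/8 | 25/36 | 5/7 | 7/8 | 1 |
| Weighting estimators with $R_1=O(N^{-1/2})$ | 1/2 | 5/8 | 5/8 | 39/56 | 7/8 | 1 |

The lower bounds in Theorems 2.1 and 4.1 hold for every $\gamma\ge0$. We have not determined the minimax rate when $\alpha+2\beta\le d$ and Condition (4) fails.

## Appendix: Proof of Lemma 3.2

Let $\mu_1,\dots,\mu_n$ be independent copies of a random finite signed measure on the half-line $\{y\le y_q\}$. Write $|\mu_i|$ for the total variation and $\mu_i(y)=\mu_i(-\infty,y]$. We use the standard bound

$$E\sup_y\Big|\frac1n\sum_i\{\mu_i(y)-E\mu_i(y)\}\Big|^2\le\frac{16}{n}E|\mu_1|^2.\tag{A.1}$$

To verify it, symmetrize with fair signs $\varepsilon_i$, at the cost of a factor 4. Given $\mu_i$, draw a point $\zeta_i$ and a sign $\varsigma_i$ from its normalized Jordan decomposition, so that $\mu_i(y)$ is the mean of $|\mu_i|\varsigma_iI(\zeta_i\le y)$. By Jensen's inequality, it suffices to treat these point masses. The supremum is then at most the maximal modulus of the partial sums of $\varepsilon_i\varsigma_i|\mu_i|$, taken in the order of the $\zeta_i$. Doob's inequality gives the other factor 4.

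Now condition on group 0. Expanding (3.5) and (3.6) writes $T_h(y)$ as a sum of a bounded number of terms

$$S(y)=P_{l_1}\cdots P_{l_k}[\Phi\,\delta_kI(Y_k\le y)],\qquad |\Phi|\le C\prod_{i=1}^{k-1}\Gamma_{b_i}(X_i,X_{i+1}).$$

The groups $l_1,\dots,l_k$ are distinct, and $O_i=(X_i,\delta_iY_i,\delta_i)$ runs over group $l_i$. The function $\Phi$ involves neither $y$ nor the responses. Every $b_i$ equals $b$, except that at most one equals $h$.

Telescope $S-E_0S=\sum_{j=1}^kS_j$, where

$$S_j(y)=P_{l_1}\cdots P_{l_{j-1}}(P_{l_j}-P)P\cdots P[\Phi\,\delta_kI(Y_k\le y)].$$

Given groups $l_1,\dots,l_{j-1}$, this is a centered average of the kind in (A.1). The measure belonging to $O_j$ has total variation at most $CU_j(X_j)W_j(O_j)$, where

$$\begin{aligned}U_1&=1,&U_{i+1}(x)&=P_{l_i}[U_i(X)\Gamma_{b_i}(X,x)],\\ W_k(O)&=\delta I(Y\le y_q),&W_i(O)&=\int\Gamma_{b_i}(X,X')W_{i+1}(O')\,dP(O').\end{aligned}$$

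Since $P\Gamma_{b_i}(x,X)\le L$ for all $x$, induction gives $0\le W_j\le C$ and $PW_j\le Cq$. Hence $PW_j^2\le Cq$. Splitting the second moment of $U_{i+1}(x)$ into its squared conditional mean and its conditional variance gives

$$\sup_xE_0U_{i+1}(x)^2\le\{L^2+L/(nb_i^d)\}\sup_xE_0U_i(x)^2.$$

As $nb^d\ge c$, we have $\sup_xE_0U_j(x)^2\le C\{1+1/(Nh^d)\}$. The function $U_j$ is independent of $O_j$, so (A.1) yields

$$E_0\sup_{y\le y_q}S_j(y)^2\le\frac CN\Big(1+\frac1{Nh^d}\Big)PW_j^2\le C\{q/N+V(q,h)^2\}.\tag{A.2}$$

Summing over $j$ and over the terms $S$ proves Lemma 3.2.

Finally, let $m=G(y_q|\cdot)$. The quantity $\int a_Jmg=P[\delta a_J(X)Z]$ has the same expansion, with every $b_i=b$ and with $P$ in place of the last average. Only the terms with $j<k$ then occur. For these, $W_j\le C\|m\|_\infty$, and so $PW_j^2\le C\|m\|_\infty q$. The first inequality in (A.2) gives

$$E_0\Big\{\int(a_J-\bar a)mg\Big\}^2\le C\|m\|_\infty\,q/N,\tag{A.3}$$

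as required in Theorem 3.2. ∎
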